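\documentclass[a4paper]{article}
\usepackage[section]{algorithm}
\usepackage{algorithmic}
\usepackage{a4wide,amsmath,amsthm,amsfonts}
\newtheorem{defi}{Definition}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Property}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\GO}{\mathcal{O}}
\newcommand{\SO}{\widetilde{\mathcal{O}}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\NN}{\mathcal{N}}

\title{Computing the Kalman form over the integers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the bit complexity of the Kalman form of a linear control system with
$n$ states, at most $n$ inputs and integer coefficients of $\beta$ bits. We give
a Monte Carlo algorithm computing the compressed Krylov matrix, hence a
transformation to Kalman form, in $\SO(n^3\beta)$ bit operations, without fast
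matrix multiplication. This is optimal up to logarithmic factors: for some
systems, every such transformation takes $\Omega(n^3\beta)$ bits to write entry
by entry. The same method gives the characteristic polynomials of the two
diagonal blocks in $\SO(n^\omega\beta)$ bit operations. Lastly, the usual
construction can produce blocks of $\Omega(n^4\beta)$ bits. We give a Las Vegas
algorithm computing a complete form of $\SO(n^3\beta)$ bits in
$\SO(n^{\omega+1}\beta)$ bit operations.
\end{abstract}

\section{Introduction}

This report starts from the work of Pernet, Rondepierre and Villard \cite{PRV},
who reduce the Kalman form of a system $(A,B)$ to its compressed Krylov matrix.
With Keller-Gehrig's algorithm \cite{KG} they obtain it in
$\GO(n^\omega\log n)$ field operations. Neiger, Pernet and Villard \cite{NPV}
have since replaced $\log n$ by $\log\log n$.

For a system with integer coefficients of $\beta$ bits, these bounds leave out
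the growth of the numbers. The Krylov iterates have entries of $\SO(n\beta)$
bits, and running the above algorithms modulo enough primes costs
$\SO(n^{\omega+1}\beta)$ bit operations. With the standard matrix product this
is $\SO(n^4\beta)$, for an output of $\SO(n^3\beta)$ bits. The blocks of the
form built in \cite{PRV} have entries of $\SO(n^2\beta)$ bits, and cost
$\SO(n^{\omega+2}\beta)$ in the same way.

We show that the Krylov iterates of any integer matrix can be computed by a
Monte Carlo algorithm in $\SO(n^3\beta)$ bit operations, even with the standard
matrix product. To our knowledge, no previous algorithm reached the worst case
size of this output. For systems with at most $n$ inputs we derive the following
bounds.
\begin{center}
\begin{tabular}{lll}
\hline
Output & Bit operations & Algorithm\\
\hline
A transformation to Kalman form & $\SO(n^3\beta)$ & Monte Carlo\\
Characteristic polynomials of the diagonal blocks & $\SO(n^\omega\beta)$ & Monte Carlo\\
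A complete Kalman form of $\SO(n^3\beta)$ bits & $\SO(n^{\omega+1}\beta)$ & Las Vegas\\
\hline
\end{tabular}
\end{center}
For matrices written entry by entry, the time in the first line and the size in
the last line are optimal up to logarithmic factors. We do not know whether the
time in the last line can be lowered to $\SO(n^3\beta)$.

The closest earlier work is that of Kaltofen and Villard \cite{KV}. They use
Coppersmith's block projections \cite{Cop} to shorten the Krylov sequence, and
thereby its integers. This gave the characteristic polynomial with exponent
$3.2$ in $n$ for the standard product, and $2.698$ for the fast products of the
time. They work with one block size. We go through all the block sizes
$n,n/2,\dots,1$, and return to exact integers after each of them. Varying block
sizes appear over a field in \cite{PS}, and halving a dimension while doubling a
degree is the principle of the polynomial matrix inversion of \cite{JV}.
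Generating polynomials of block sequences are also used in Villard's recent
preprint on the determinant over a ring \cite{Vil26}. We have not compared the
two methods in detail, and we claim no priority for the characteristic
polynomial, which is the case $B=0$ of the second line.

Section \ref{sec:sat} shows how a few random vectors shorten all the Krylov
chains. Section \ref{sec:it} presents the algorithm for the iterates. Section
\ref{sec:kalman} contains the main result, on the bit complexity of the Kalman
transformation, and the computation of the characteristic polynomials. Section
\ref{sec:form} deals with the complete form.

Throughout, $A$ is $n\times n$ and $B=[b_1|\dots|b_m]$ is $n\times m$, with
$m\le n$. Their entries are integers of absolute value at most $2^\beta$, for an
integer $\beta\ge1$. We fix $2<\omega\le3$ such that matrices of order $n$ can
be multiplied in $\GO(n^\omega)$ ring operations. The value $\omega=3$ is
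allowed, but we always use fast integer and polynomial arithmetic \cite{GG}. The
notation $\SO$ hides powers of $\log(n\beta)$. A \emph{random prime} has
$c\log(n\beta)$ bits for a large constant $c$. It divides a given nonzero
integer of $(n\beta)^{\GO(1)}$ bits with a probability smaller than any
prescribed inverse power of $n\beta$. Our Monte Carlo algorithms are correct
with probability at least $3/4$. Their outputs are uniquely defined, so a
majority vote reduces the error at will.

\section{Saturating blocks of vectors}\label{sec:sat}

In this section the matrices are over any field. For a matrix $Z$ with $n$ rows,
let
$$
\KK_i(A,Z)=\mathrm{Span}(Z,AZ,\dots,A^{i-1}Z),\qquad \RR(A,Z)=\KK_n(A,Z).
$$
Thus $\RR(A,Z)$ is the smallest $A$-invariant subspace containing the columns of
$Z$. For $1\le k\le n$ we set $\nu_k=3\lfloor n/k\rfloor$.

\begin{defi}
An $n\times k$ matrix $V$ is saturating for $A$ if
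$\KK_{\nu_k}(A,Z)=\RR(A,Z)$ for every matrix $Z$ whose columns include those of
$V$.
\end{defi}

For $Z=V$ generic, the exact lengths of the chains are known \cite{Vil97,KV}. We
only need them up to a constant, but with arbitrary additional columns.

\begin{prop}\label{pr:sat}
Let the entries of $V$ be independent and uniform in a set of $\sigma$ field
elements. Then $V$ is saturating for $A$ with probability at least
$1-2n/\sigma$.
\end{prop}

\begin{proof}
Let $d=\lfloor n/k\rfloor+1$. Say that a vector $v$ is free modulo a subspace if
$v,Av,\dots,A^{d-1}v$ are linearly independent modulo this subspace. Let
$v_1,\dots,v_k$ be the columns of $V$ and $W_j=\KK_d(A,[v_1|\dots|v_j])$.

Fix $v_1,\dots,v_{j-1}$. If some vector is free modulo $W_{j-1}$, then a
$d\times d$ minor of $[v|\dots|A^{d-1}v]$, written in a basis of the quotient,
is a nonzero polynomial of degree $d$ in $v$. By the Schwartz--Zippel lemma,
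$v_j$ is then free with probability at least $1-d/\sigma$. So, except with
probability $kd/\sigma\le 2n/\sigma$, each $v_j$ is free modulo $W_{j-1}$ as
soon as some vector is. Assume this. As $kd>n$, the $v_j$ cannot all be free.
Hence for some $j$ no vector is free modulo $W_{j-1}$, and none is free modulo
the larger space $\KK_d(A,Z)$.

Apply this to $A^dz$, for a column $z$ of $Z$. The highest term of the resulting
dependency gives $A^iz\in\KK_i(A,Z)$ for some $i\le 2d-1$. Multiplying by
$A^{2d-1-i}$, we get $A^{2d-1}z\in\KK_{2d-1}(A,Z)$. This holds for every $z$, so
$\KK_{2d-1}(A,Z)$ is invariant. Finally $2d-1\le\nu_k$.
\end{proof}

\begin{defi}
A matrix $S$ of power series in $x$ has type $\nu$ if
$S=N_0D_0^{-1}=D_1^{-1}N_1$ for polynomial matrices of degree at most $\nu$,
with $D_0(0)$ and $D_1(0)$ invertible.
\end{defi}

\begin{prop}\label{pr:type}
Let $U$ and $V$ be $n\times k$, with $V$ saturating for $A$ and $U$ saturating
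for $A^T$. For all matrices $B'$ with $n$ rows and $C'$ with $n$ columns, the
following series has type $\nu_k$:
$$
S=\sum_{i\ge0}\begin{bmatrix}C'\\U^T\end{bmatrix}A^i\,[B'|V]\,x^i .
$$
\end{prop}

\begin{proof}
Let $Z=[B'|V]$ and $\nu=\nu_k$. We can write
$A^\nu Z=\sum_{i<\nu}A^iZG_i$. Set $D_0=I-\sum_{i<\nu}G_ix^{\nu-i}$. Multiplying
the relation by the powers of $A$ shows that $SD_0$ has no term of degree $\nu$
or more. The left fraction is obtained by transposition.
\end{proof}

The next property is the usual matrix Pad\'e approximation. It requires no
assumption on the rank of a block Hankel matrix.

\begin{prop}\label{pr:pade}
Let $S$ have type $\nu\ge1$ and at most $2k$ rows and columns. From
$S\bmod x^{2\nu+1}$ one can compute $S\bmod x^{4\nu+1}$ in $\SO(k^\omega\nu)$
field operations.
\end{prop}

\begin{proof}
Consider the module of polynomial vectors $(u,w)$ with
$Su\equiv w\bmod x^{2\nu+1}$. The algorithm of \cite{GJV} computes a minimal
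basis of this module in $\SO(k^\omega\nu)$ operations. By minimality, each
element of degree at most $\nu$ is a polynomial combination of the basis vectors
of degree at most $\nu$. This applies to the columns of $(D_0,N_0)$. Since
$D_0(0)$ is invertible, we can therefore select among these basis vectors the
columns of a pair $(D,N)$ with $D(0)$ invertible.

Now $D_1N-N_1D$ has degree at most $2\nu$, and it vanishes modulo $x^{2\nu+1}$.
So it is zero and $S=ND^{-1}$. Newton's iteration expands this fraction within
the announced cost.
\end{proof}

\section{The halving algorithm}\label{sec:it}

We now work over $\Z$. Given lengths $d_1,\dots,d_m$ and a $\rho\times n$ matrix
$C$, we want the vectors $CA^ib_j$ for $i<d_j$. The Krylov iterates correspond
to $C=I_n$.

Chinese remaindering needs about $n\beta$ primes, and a computation with $A$
modulo each of them is too expensive. However, the first terms of the sequence
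are short integers, and with blocks of size $k$ the first $\GO(n/k)$ terms
determine all the others. To double their number, $\GO(n\beta/k)$ primes are
enough. The sequence is then long enough for blocks of size $k/2$. Thus the
large blocks are only handled modulo few primes, and most primes only meet small
blocks.

Suppose that $n$ is a power of two and that $\sum_jd_j\le n$. Let $U$ and $V$ be
$n\times n$, and let $U_k$ and $V_k$ consist of their first $k$ columns. Let
$B^{(k)}$ consist of the columns $b_j$ with $d_j\ge n/k$. There are at most $k$
of them. For $k=n,n/2,\dots,1$, we have $\nu_k=3n/k$ and we define
\begin{equation}\label{eq:S}
S_k=\sum_{i\ge0}\begin{bmatrix}C\\U_k^T\end{bmatrix}A^i\,[B^{(k)}|V_k]\,x^i .
\end{equation}
Note that $S_{k/2}$ is a submatrix of $S_k$, and that $2\nu_{k/2}=4\nu_k$.

\begin{algorithm}[htbp]
\caption{\texttt{Iterates}}\label{alg:it}
\begin{algorithmic}[1]
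\REQUIRE $A,B,C$ over $\Z$, with $n$ a power of two; lengths $d_j$ with
$\sum_j d_j\le n$
\ENSURE the vectors $CA^ib_j$ for $0\le i<d_j$
\STATE $\sigma=1000\,n^2\beta$
\STATE Draw the entries of $U$ and $V$ at random in $\{0,\dots,\sigma-1\}$
\STATE Compute $S_n\bmod x^7$ from (\ref{eq:S}) by matrix products
\FOR{$k=n,n/2,\dots,2$}
 \FORALL{$p$ among the first $10\nu_k\beta$ primes larger than $\sigma$}
  \FORALL{$C'$ in a partition of $C$ into $\lceil\rho/k\rceil$ slices of at
  most $k$ rows}
   \STATE Modulo $p$, extend the rows of $S_k$ given by $C'$ and $U_k^T$ to
   $4\nu_k+1$ terms (property \ref{pr:pade})
  \ENDFOR
 \ENDFOR
 \STATE Recover $S_k\bmod x^{4\nu_k+1}$ over $\Z$ by Chinese remaindering
 \STATE Extract $S_{k/2}\bmod x^{2\nu_{k/2}+1}$
\ENDFOR
\STATE For each $d_j>0$, read the $CA^ib_j$ in $S_k$, for the least power of two
$k\ge n/d_j$
\end{algorithmic}
\end{algorithm}

\begin{theo}\label{th:it}
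Let $C$ be a $\rho\times n$ integer matrix with $1\le\rho\le n$ and entries
bounded by $2^\beta$. Suppose $\sum_jd_j=\GO(n)$. The vectors $CA^ib_j$, for
$1\le j\le m$ and $0\le i<d_j$, can be computed by a Monte Carlo algorithm in
$$\SO\big((n^\omega+\rho n^2)\beta\big)$$
bit operations. In particular the iterates $A^ib_j$ are obtained in
$\SO(n^3\beta)$ bit operations, even with $\omega=3$.
\end{theo}

\begin{proof}
Padding the matrices with zeros multiplies $n$ by a constant and meets the
requirements of algorithm \ref{alg:it}.

\emph{Probability.} The integers $0,\dots,\sigma-1$ are distinct modulo each
prime used. Fix $k$ and $p$. By property \ref{pr:sat}, except with probability
$4n/\sigma$, the matrices $V_k$ and $U_k$ are saturating modulo $p$ for $A$ and
$A^T$ respectively. There are at most $30n\beta(1/2+1/4+\cdots)=30n\beta$ pairs
$(k,p)$. So this holds for all of them, except with probability
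$120n^2\beta/\sigma<1/8$. We assume it from now on.

\emph{Correctness.} We show that $S_k\bmod x^{2\nu_k+1}$ is correctly computed
for every $k$. For $k=n$ this is step 3. Suppose it is true for some $k\ge2$. By
property \ref{pr:type}, the series of step 7 has type $\nu_k$ modulo $p$. It has
at most $2k$ rows and columns, so property \ref{pr:pade} applies. The
coefficient of $x^i$ in $S_k$ has entries bounded by
$n^{i+1}2^{(i+2)\beta}\sigma^2$. A product of $i+4+(i+2)\beta$ primes larger
than $\sigma$ exceeds twice this bound. For $i\le4\nu_k$ this number of primes
is at most $(8\nu_k+6)\beta\le10\nu_k\beta$. Step 10 is therefore exact, which
gives the claim for $k/2$. In the last step, $b_j$ is a column of $B^{(k)}$ and
$d_j<2n/k<2\nu_k$, so the required terms are available.

\emph{Cost.} The primes are at most $\SO(n^2\beta)$ and are found by a sieve.
Step 3 costs $\SO(n^\omega\beta)$. For a given $k$, step 7 costs in total
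$$
\SO\big(\nu_k\beta\,(1+\rho/k)\,k^\omega\nu_k\big)
=\SO\big(n^2\beta\,(k^{\omega-2}+\rho k^{\omega-3})\big).
$$
This is $\SO((n^\omega+\rho n^2)\beta)$, because $1\le k\le n$ and
$2<\omega\le3$. The reductions and the Chinese remaindering concern
$\GO((\rho+k)k\nu_k)$ integers of $\SO(\nu_k\beta)$ bits. They take quasi-linear
time, that is $\SO((1+\rho/k)n^2\beta)$. There are $\log_2n$ values of $k$.
\end{proof}

\section{Computation of the Kalman transformation}\label{sec:kalman}

Let $\RR=\RR(A,B)\subset\Q^n$ be the controllable subspace and $r$ its
dimension. A \emph{Kalman transformation} is an invertible rational matrix $T$
whose first $r$ columns span $\RR$. It gives the Kalman form
\begin{equation}\label{eq:kalman}
T^{-1}AT=\begin{bmatrix}H&X\\0&Y\end{bmatrix},\qquad
T^{-1}B=\begin{bmatrix}B_1\\0\end{bmatrix},
\end{equation}
where $H$ is $r\times r$. The characteristic polynomials $\chi_H$ and $\chi_Y$
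do not depend on $T$. Their roots are the controllable and the uncontrollable
modes.

As in \cite{PRV}, the compressed Krylov matrix $\overline K$ is obtained from
the list $b_1,\dots,A^{n-1}b_1,\dots,b_m,\dots,A^{n-1}b_m$ by keeping each
vector that is independent of the previous ones. It consists of chains
$b_j,\dots,A^{d_j-1}b_j$ with $\sum_jd_j=r$. Let $J$ index its first $r$
independent rows. Appending to $\overline K$ the unit vectors of index outside
$J$ gives a Kalman transformation, which we call the \emph{standard} one.

The main result of this report is the following.

\begin{theo}\label{th:main}
\begin{enumerate}
\item The matrix $\overline K$ and the standard Kalman transformation can be
computed by a Monte Carlo algorithm in $\SO(n^3\beta)$ bit operations, even with
$\omega=3$.
\item For all $n\ge20$ and $\beta\ge1$, there is a system with one input and
entries in $\{0,1,2^\beta\}$ for which every Kalman transformation has
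$\Omega(n^3\beta)$ bits, its entries being written as fractions of binary
integers.
\end{enumerate}
\end{theo}

\begin{proof}
1. Let $\Delta\ne0$ be the minor of $\overline K$ on the rows $J$. By Hadamard's
bound it has $\SO(n^2\beta)$ bits. Let $p$ be a prime not dividing $\Delta$. The
columns of $\overline K$ remain independent modulo $p$. By Cramer's rule, each
discarded vector is a combination of previous columns of $\overline K$ with
denominators prime to $p$. The same is true of the rows. So the $d_j$ and $J$
are unchanged modulo $p$. We compute them modulo a random prime, in
$\GO(n^\omega\log n)$ field operations \cite{KG,PRV}. Theorem \ref{th:it} then
gives $\overline K$.

2. After padding with zeros we may take $n=10h$, with $h\ge2$. We first need a
$3h\times h$ matrix $G$ with entries in $\{0,1\}$ such that $Gc$ has more than
$h/2$ nonzero entries for every nonzero $c\in\Q^h$. Scaling $c$ to a primitive
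integer vector, it is enough to have this property modulo $2$. A random $G$
fails with probability at most
$2^{h}2^{-3h}\sum_{i\le h/2}\binom{3h}{i}\le 2^{-2h}2^{1.96h}<1$, so $G$ exists.
This is the Gilbert--Varshamov argument.

Let $e_1,\dots,e_{2h},e'_1,\dots,e'_{2h}$ be the canonical basis of $\Q^{4h}$.
Set $b_0=e_1+e'_1$, $A_0e_{2h}=A_0e'_{2h}=0$ and, for $i<2h$,
$$
A_0e_i=e_{i+1},\qquad
A_0e'_i=\begin{cases}2^\beta e'_{i+1}&\text{if }i<h,\\
e'_{i+1}&\text{if }i\ge h.\end{cases}
$$
For $v\in\Q^{4h}$, let $c(v)$ be the vector of its coordinates on
$e_{h+1},\dots,e_{2h}$, and $c'(v)$ that of its coordinates on
$e'_{h+1},\dots,e'_{2h}$. Let $\Gamma v=(Gc(v),Gc'(v))$ and
$$
A=\begin{bmatrix}A_0&0\\\Gamma A_0&0\end{bmatrix},\qquad
B=\begin{bmatrix}b_0\\\Gamma b_0\end{bmatrix}.
$$
The entries are in $\{0,1,2^\beta\}$, and $\RR$ is the set of the $(v,\Gamma v)$
for $v\in\RR(A_0,b_0)$.

For $h<i\le 2h$ we have $A_0^{i-1}b_0=e_i+2^{(h-1)\beta}e'_i$. So on
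$\RR(A_0,b_0)$ the map $c$ is onto $\Q^h$, and $c'=2^{(h-1)\beta}c$. Any basis
of $\RR$ thus contains at least $h$ vectors with $c\ne0$. Each of them has more
than $h/2$ disjoint pairs of entries of the form $(t,2^{(h-1)\beta}t)$ with
$t\ne0$. Such a pair takes at least $(h-1)\beta$ bits, as one sees from the
$2$-adic valuations. The total is at least $h^2(h-1)\beta/2$.
\end{proof}

The modes only require one row of the iterates, and are cheaper. We go from the
minimal polynomial to the characteristic polynomials by Hensel lifting, an idea
of Storjohann that is used in \cite{KV}; see also \cite{DPW}.

\begin{theo}\label{th:modes}
The polynomials $\chi_H$ and $\chi_Y$ can be computed by a Monte Carlo algorithm
in $\SO(n^\omega\beta)$ bit operations.
\end{theo}

\begin{proof}
Every monic rational factor of the characteristic polynomial of $A$ has integer
coefficients, bounded by $(1+n2^\beta)^n$. Let $\mu$ be the minimal polynomial
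of $A$. Draw $u$ and $v$ with entries in $\{1,\dots,32n\}$. The Hankel
determinant of order $\deg\mu$ of the sequence $(u^TA^iv)$ is a nonzero
polynomial of degree at most $2n$ in $(u,v)$. With probability at least $15/16$
its value is nonzero, and this value has $\SO(n^2\beta)$ bits. Modulo any prime
not dividing it, the minimal polynomial of the sequence is $\mu$.

Theorem \ref{th:it} with $\rho=1$ gives the first $2n$ terms in
$\SO(n^\omega\beta)$. The fast Berlekamp--Massey algorithm modulo $\GO(n\beta)$
random primes then gives $\mu$, and a modular gcd gives its squarefree part $g$.
These two steps cost $\SO(n^2\beta)$ \cite{GG}.

Write $\chi_H=\prod_{e\ge1}g_e^e$ and $g=\prod_{e\ge0}g_e$, where the
$g_e\in\Z[x]$ are monic, squarefree and pairwise coprime. Let $p>n$ be a random
prime. We may assume that it divides neither $\Delta$ nor the discriminant of
$g$. The standard Kalman form then reduces to a Kalman form modulo $p$, so the
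algorithm of \cite{PRV} gives $\chi_H\bmod p$ in $\SO(n^\omega)$ field
operations. Its squarefree decomposition gives the $g_e\bmod p$ for $e\ge1$, and
a division gives $g_0\bmod p$. These factors of $g$ are pairwise coprime modulo
$p$. Hensel lifting to a precision of $\SO(n\beta)$ bits recovers the $g_e$,
hence $\chi_H$, in $\SO(n^2\beta)$ bit operations \cite{GG}. The same applies to
$\chi_Y$.
\end{proof}

\begin{cor}
For $m=1$, the standard transformation, its blocks $H$ and $B_1$, and the vector
$(xI-A)^{-1}B$ over the denominator $\det(xI-A)$ can be computed by a Monte
Carlo algorithm in $\SO(n^3\beta)$ bit operations.
\end{cor}

\begin{proof}
Suppose $B\neq0$. Then $H$ is the companion matrix of $\chi_H$ and $B_1$ is the
first unit vector. The numerator of $(xI-A)^{-1}B$ is the polynomial part of
$\chi_H\chi_Y\sum_{i<n}A^iBx^{-i-1}$. It takes $n$ products of polynomials of
degree $\GO(n)$ with coefficients of $\SO(n\beta)$ bits.
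\end{proof}

\section{A complete form of small size}\label{sec:form}

We now want all the blocks of (\ref{eq:kalman}). We first show that the standard
transformation can make them much larger than itself, and then build another
one. An integer matrix is called \emph{small} if its entries have $\SO(\beta)$
bits.

\subsection{The size of the standard form}

\begin{prop}
For $n$ large and $\beta\ge2\log_2n$, there is a system with one input for which
the block $Y$ given by the standard transformation has $\Omega(n^4\beta)$ bits.
\end{prop}

\begin{proof}
We may take $n=5h$. Let $\lambda_1,\dots,\lambda_h$ be distinct primes between
$2^{\beta-1}$ and $2^\beta$. The state is $(z,\xi,\eta,y,w)$, each part having
$h$ coordinates, and the input is $z_0$. The system is
$$
\dot z_l=z_{l-1}+w_l,\quad \dot\xi_i=\lambda_i\xi_i+z_0,\quad
\dot\eta_i=\lambda_i\eta_i+z_h,\quad
\dot y_j=\sum_i(\lambda_i\eta_i+z_h),\quad \dot w=0 .
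$$
The space $\RR$ is spanned by the values of $(xI-A)^{-1}B$. The coordinates of
this vector are $z_l=x^{-l}$, $\xi_i=(x-\lambda_i)^{-1}$, $w=0$,
$y_j=\sum_i\eta_i$ and
$$
\eta_i=\frac1{x^h(x-\lambda_i)}
=\lambda_i^{-h}\xi_i-\sum_{l=1}^h\lambda_i^{l-h-1}z_l .
$$
So $r=2h$ and $J$ indexes $(z,\xi)$. The matrix $A$ maps the unit vector of
$w_l$ to that of $z_l$. Modulo $\RR$, the latter is congruent to a vector with
$z=\xi=0$ and $y_j=\sum_i\lambda_i^{l-h-1}$ for all $j$. This number is thus the
entry $(y_j,w_l)$ of $Y$. Its reduced denominator is
$\prod_i\lambda_i^{h+1-l}$. Summing over $j$ and $l$ gives at least
$h^4(\beta-1)/2$ bits.
\end{proof}

\subsection{Short relations and small projections}

The first remedy is to order the iterates by increasing exponent. The relation
that ends a short chain then involves only short integers.

\begin{prop}\label{pr:chains}
Let $M$, $Z'$ and $Z$ be small, with $M$ of order $n$, and $Z'$ and $Z$ having
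$\GO(n)$ columns. Let $\kappa$ be the number of columns of $Z$. Suppose that
$\KK_\nu(M,Z')=\RR(M,Z')$ with $\kappa\nu=\GO(n)$; if $Z'$ is empty, take
$\nu=0$. A Monte Carlo algorithm computes, in $\SO(n^{\omega+1}\beta)$ bit
operations, a basis $K$ of $\RR(M,[Z'|Z])$ modulo $\RR(M,Z')$, made of chains
$z,Mz,\dots$ starting at columns of $Z$, and the matrices $\widehat M$ and
$\widehat Z$ such that
$$
MK\equiv K\widehat M,\qquad Z\equiv K\widehat Z\pmod{\RR(M,Z')}.
$$
With one denominator per column, $\widehat M$ and $\widehat Z$ have
$\SO(n^3\beta)$ bits.
\end{prop}

\begin{proof}
Scan the columns of $Z',MZ',\dots,M^nZ'$, then those of $Z,MZ,\dots,M^nZ$, and
keep each one that is independent of the previous ones. If $M^iz$ is discarded,
so is $M^{i+1}z$, as one sees by multiplying the relation by $M$. The vectors
kept thus form chains $z,\dots,M^{e(z)-1}z$. The lengths $e(z)$ are found modulo
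a random prime in $\SO(n^{\omega+1})$ field operations, and the chains by
theorem \ref{th:it}. Let $K$ consist of the chains of $Z$.

A column of $\widehat M$ or $\widehat Z$ is either a unit vector, or the vector
of coordinates on $K$ of $M^{e(z)}z$, for a column $z$ of $Z$. Now $M^{e(z)}z$
is a combination of vectors kept before it, and their exponents are at most
$\nu+e(z)$. We select independent rows modulo the prime, and obtain a
nonsingular integer system of order at most $n$, with entries of
$\SO((\nu+e(z)+1)\beta)$ bits. By Cramer's rule, its solution has numerators and
a common denominator of $\SO(n(\nu+e(z)+1)\beta)$ bits.

A nonsingular system of order $n$ with entries of $t$ bits is solved by a Las
Vegas algorithm in $\SO(n^\omega t)$ bit operations \cite{Sto}. Both bounds
follow from $\sum_z(\nu+e(z)+1)\le\kappa\nu+n+\kappa=\GO(n)$.
\end{proof}

The second remedy is to separate chains of different lengths, by decomposing the
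space into invariant subspaces. The projections of such a decomposition may have
large denominators. We replace them by integer matrices with the same kernels
and images. Random splittings of this kind are used in \cite{Gie}, and random
perturbations of rank $k$ in \cite{Vil00}.

\begin{prop}\label{pr:split}
Let $M\in\Q^{n\times n}$ and $1\le k\le n$. Let $U$ and $V$ be $n\times k$, with
entries independent and uniform in a set of $\sigma$ integers. Let
$M'=M+VU^T$, and let $f$ be the characteristic polynomial of $M'$ on
$\RR(M',V)=\RR(M,V)$. Let $\NN=\{v: U^TM^iv=0\text{ for all }i\}$. With
probability at least $1-2n/\sigma$,
$$\Q^n=\RR(M,V)\oplus\NN,$$
and $f(M')$ is zero on $\RR(M,V)$, while on $\NN$ it equals $f(M)$ and is
invertible. In particular, $f(M')$ commutes with $M$.
\end{prop}

\begin{proof}
Let $s_1,\dots,s_n$ be the invariant factors of $M$, where $s_{j+1}$ divides
$s_j$, and let $t=\deg(s_1\cdots s_k)$. The $j$th invariant factor of a
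submodule divides $s_j$, and $\RR(M,V)$ has $k$ generators. So its dimension is
at most $t$, with equality only if its invariant factors are $s_1,\dots,s_k$. By
transposition, $\NN$ has codimension at most $t$.

Consider the block Hankel matrix $[U^TM^{i+j}V]_{0\le i,j<n}$. Its rank is the
dimension of $\RR(M,V)$ modulo $\NN$. It equals $t$ for the following choice.
The $j$th column of $V$ generates the $j$th cyclic summand $\Q[x]/(s_j)$. The
$j$th column of $U$ reads the coefficient of $x^{\deg s_j-1}$ in this summand,
and is zero on the others. Hence some minor of order $t$ is a nonzero polynomial
of degree at most $2n$ in $(U,V)$. Assume that it does not vanish. Then both
bounds are attained and the sum is direct.

The space $\NN$ is invariant under $M$, and $M'=M$ on it. By the
Cayley--Hamilton theorem, $f(M')$ is zero on $\RR(M,V)$. It remains to see that
an eigenvalue $\lambda$ of $M$ on $\NN$ is not a root of $f$. We extend the
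scalars to $\mathbb C$. As $\lambda$ is a root of $s_{k+1}\cdots s_n$, it is a
root of each of $s_1,\dots,s_k$. So the cokernel of $M-\lambda I$ on $\RR(M,V)$
has dimension $k$. The $k$ columns of $V$ generate it, hence form a basis of it.
Suppose that $v\in\RR(M,V)$ satisfies $(M-\lambda I)v+VU^Tv=0$. In the cokernel
this gives $U^Tv=0$. Then $Mv=\lambda v$, so $v\in\NN$ and $v=0$.
\end{proof}

\subsection{The algorithm for the complete form}

The space $\RR$ need not have a complement invariant under $A$. It has one after
a random feedback, which moves the controllable modes away from the others. This
is a classical way to test controllability \cite{DGW}. Here it also provides an
integer block $X$.

In algorithm \ref{alg:form}, random matrices have their entries in
$\{1,\dots,100n^2\}$. The index $k$ runs through the values $0,1,2,4,8,\dots$
smaller than $n$, and $k^+$ is the next value, or $n$ for the last one. As
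before, $U_k$ and $V_k$ consist of the first $k$ columns of $U$ and $V$.

\begin{algorithm}[htbp]
\caption{\texttt{SmallKalmanForm}}\label{alg:form}
\begin{algorithmic}[1]
\REQUIRE $A$ and $B$ over $\Z$
\ENSURE $T,H,X,Y,B_1$ as in (\ref{eq:kalman})
\STATE $(T_1,H,B_1)=$ the output of property \ref{pr:chains} for $A$, with $Z'$
empty and $Z=B$
\STATE Let $B'=T_1E$ consist of the first vectors of the chains of $T_1$
\COMMENT{$E$ is a $0/1$ matrix}
\STATE Draw $F$ at random and set $M=A+B'F$
\STATE $f=$ the characteristic polynomial of $M$ on $\RR(M,B')$
\STATE Draw $U$ and $V$ at random, of order $n$
\FORALL{$k$}
 \STATE $M_k=M+V_kU_k^T$
 \STATE $f_k=$ the characteristic polynomial of $M_k$ on $\RR(M_k,V_k)$
 \COMMENT{$f_0=1$}
 \STATE $(K_k,Y_k)=$ the matrices $K,\widehat M$ of property \ref{pr:chains} for
 $M$, with $Z'=[B'|V_k]$ and $Z$ the columns $k+1,\dots,k^+$ of $V$
 \STATE $W_k=f(M)f_k(M_k)K_k$
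\ENDFOR
\STATE $T_2=[W_0|W_1|W_2|W_4|\cdots]$ and $Y=\mathrm{diag}(Y_0,Y_1,Y_2,Y_4,\dots)$
\STATE return $([T_1|T_2],\,H,\,-EFT_2,\,Y,\,B_1)$
\end{algorithmic}
\end{algorithm}

\begin{theo}\label{th:form}
A Kalman transformation $T$ and the blocks $H,X,Y,B_1$, with $\SO(n^3\beta)$
bits in total, can be computed by a Las Vegas algorithm in an expected number of
$\SO(n^{\omega+1}\beta)$ bit operations. The matrices $T$ and $X$ have integer
entries of $\SO(n\beta)$ bits.
\end{theo}

\begin{proof}
\emph{The feedback.} After step 1, $T_1$ is a basis of $\RR$, with $AT_1=T_1H$
and $B=T_1B_1$. The matrices $B'$ and $B$ have the same image. Hence
$\RR(M,B')=\RR$, and $M$ and $A$ induce the same map on $\Q^n/\RR$. So
$f=\det(xI-M)/\chi_Y$, and the resultant of $f$ and $\chi_Y$ is a polynomial of
degree at most $n^2$ in $F$. By the pole assignment theorem \cite{Won}, a real
$F$ can give $f$ any real monic value of degree $r$. So this polynomial is
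nonzero, and $f$ is coprime to $\chi_Y$ except with probability $1/100$. In that
case
\begin{equation}\label{eq:fb}
\RR=\ker f(M),\qquad \Q^n=\RR\oplus f(M)\Q^n .
\end{equation}

\emph{The complement.} For each index $k\ge1$, and for $k=n$, assume that $V_k$
is saturating for $M$ and that the conclusion of property \ref{pr:split} holds
for $(U_k,V_k)$. This fails with probability at most $n\cdot4n/(100n^2)=1/25$.
Property \ref{pr:chains} then applies in step 9, with $\nu=\nu_k$ and
$\kappa\le k$ for $k\ge1$, and with $\nu=n$ and $\kappa=1$ for $k=0$.

Let $\RR_k=\RR(M,V_k)$, and let $\NN_k$ be its complement from property
\ref{pr:split}, with $\NN_0=\Q^n$. The proof of that property gives
$\RR_n=\Q^n$. The spaces $P_k=\RR_{k^+}\cap\NN_k$ are invariant under $M$, and
$\RR_{k^+}=\RR_k\oplus P_k$. Therefore
\begin{equation}\label{eq:sum}
\Q^n=\bigoplus_kP_k,\qquad f(M)\Q^n=\bigoplus_kf(M)P_k .
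\end{equation}

Let $\Phi_k=f(M)f_k(M_k)$. It commutes with $M$ and is zero on $\RR_k$. On
$\NN_k$ it equals $f(M)f_k(M)$, where $f_k(M)$ is invertible. So it maps
$\RR_{k^+}$ onto $f(M)P_k$, and its kernel is $\RR_k\oplus(\RR\cap\NN_k)$. This
kernel equals $\RR_k+\RR$, since $\RR=\ker f(M)$ is the sum of its intersections
with the invariant spaces $\RR_k$ and $\NN_k$.

Now $K_k$ is a basis of $\RR+\RR_{k^+}$ modulo $\RR+\RR_k$. Hence
$W_k=\Phi_kK_k$ is a basis of $f(M)P_k$, and $MW_k=W_kY_k$. By (\ref{eq:fb}) and
(\ref{eq:sum}), $T=[T_1|T_2]$ is invertible. Finally
$$
AT_2=MT_2-B'FT_2=T_2Y+T_1(-EFT_2),
$$
which proves (\ref{eq:kalman}).

\emph{Size and cost.} The matrices $M$ and $M_k$ are small. The polynomials $f$
and $f_k$ are monic factors of their characteristic polynomials. So $f(M)$ and
$f_k(M_k)$ have integer entries of $\SO(n\beta)$ bits, and so do $T_1$, $K_k$,
$T_2$ and $X$. The other blocks come from $\GO(\log n)$ calls to property
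\ref{pr:chains}.

The polynomials $f$ and $f_k$ are given by theorem \ref{th:modes}. Over a field,
a polynomial of degree at most $n$ is evaluated at a matrix by a Las Vegas
algorithm in $\SO(n^\omega)$ operations \cite{Gie}. Steps 10 and 13 are thus
carried out modulo $\SO(n\beta)$ primes in $\SO(n^{\omega+1}\beta)$ bit
operations. We amplify the $\GO(\log n)$ Monte Carlo calls by majority votes, so
that a run succeeds with constant probability.

\emph{Verification.} A run is rejected if it exceeds its bounds on time or size.
Otherwise we check that $T$ is invertible modulo a random prime, and that
$$
AT=T\begin{bmatrix}H&X\\0&Y\end{bmatrix},\qquad B=T_1B_1 .
$$
For this we clear the denominator of each column, and cut its entries into
pieces of $n\beta$ bits. By the bounds in the proof of property \ref{pr:chains},
this gives $\SO(n)$ columns in all, so the check costs
$\SO(n^{\omega+1}\beta)$. The identities show that the span of $T_1$ is
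invariant and contains the columns of $B$. The unit columns of $H$ and $B_1$
show that $T_1$ consists of iterates of these columns. So $T_1$ spans $\RR$, and
an accepted output is correct. We repeat until a run is accepted.
\end{proof}

By the second part of theorem \ref{th:main}, the size of this form is optimal up
to logarithmic factors. A factor $n^{\omega-2}$ remains between this size and
the time of algorithm \ref{alg:form}.

\end{document}
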